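\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\varkappa}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sJ}{\mathsf{J}}

\begin{document}

\title[Fast sampling and small noise: a short proof]{A short proof of the fluctuation theorem for nonlinear systems with fast periodic sampling and small white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
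Dhama and Pahlajani proved a quantitative central limit theorem for control-affine systems sampled with period $\delta$ and perturbed by state-dependent white noise of size $\eps$, when $\delta/\eps$ has a finite limit. We give a short proof of this theorem, including its error bound. The main step is a form of Taylor's inequality which puts the quadratic remainder on an explicit Gaussian process instead of on the unknown solution. One Gronwall estimate then controls the error, with no preliminary law of large numbers and no analysis of the increments of the solution. The argument works in mean square, on any fixed time interval, for every $C^2$ drift of linear growth and every globally Lipschitz diffusion coefficient. Under the same assumptions, an integration by parts shows that the remainder in the first-order expansion is $O(\eps^2+\delta^2)$, an order which cannot be improved in general.
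\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A digital controller reads the state of a system at discrete times and acts on its last reading until the next one arrives. If the readings are $\delta$ time units apart and the system is also driven by white noise of size $\eps$, the state obeys a stochastic differential equation ({\sc sde}) of the form
\begin{equation}\label{E:sde}
dX^{\eps,\delta}_t=c\big(X^{\eps,\delta}_t,X^{\eps,\delta}_{\pi(t)}\big)\,dt+\eps\,\sigma(X^{\eps,\delta}_t)\,dW_t,\qquad X^{\eps,\delta}_0=x_0\in\BR^n,
\end{equation}
where $\pi(t)\triangleq\delta\lfloor t/\delta\rfloor$ is the time of the last reading. The formal limit as $\eps,\delta\searrow0$ is the ordinary differential equation ({\sc ode})
\begin{equation}\label{E:ode}
\dot x_t=c(x_t,x_t),\qquad\text{started at }x_0,
\end{equation}
and the problem is to describe $X^{\eps,\delta}_t-x_t$ to first order.

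Without sampling, the answer is classical: the rescaled deviation is close to the solution of the linearized {\sc sde} \cite{Bla62}, \cite[Chapter 2]{FW12}. With sampling, and with $\delta=\delta_\eps$, it depends on
\begin{equation}\label{E:regimes}
\cc\triangleq\lim_{\eps\searrow0}\delta_\eps/\eps.
\end{equation}
The cases $\cc=0$, $0<\cc<\infty$ and $\cc=\infty$ are called Regimes 1, 2 and 3. Dhama and Pahlajani treated linear systems in \cite{DP20}, and drifts $c(x,y)=f(x)+g(x)\kappa(y)$ in \cite{DP23}, under hypotheses recalled in Section \ref{SS:Control}. Their main result \cite[Theorem 2.4]{DP23} concerns Regimes 1 and 2. It says that $\eps^{-1}(X^{\eps,\delta}-x)$ is approximated on $[0,T]$ by the solution of a linear {\sc sde} with an extra \emph{effective drift} proportional to $\cc$, the expected uniform error being $O(\eps+\sqrt\delta+|\delta/\eps-\cc|)$.

The proof in \cite{DP23} begins with a law of large numbers ({\sc lln}), which is used to control four Taylor remainders. The effective drift is then extracted from the increments $X^{\eps,\delta}_s-X^{\eps,\delta}_{\pi(s)}$ by repeated decomposition. In all, this takes seven propositions and seventeen lemmas. Later work covers general drifts $c$ and jump noise \cite{Dha22}, bounds uniform in time for contractive systems \cite{DS24}, and sampling at renewal times \cite{IK26}. These papers also prove an {\sc lln} first, and \cite{DS24,IK26} again devote a separate section or subsection to the sampling term. We know of no earlier short proof.

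Our proof avoids both stages. It rests on the elementary inequality
\begin{equation}\label{E:idea}
|c(a+h)-c(a)-Dc(a)k|\le C\big(|h-k|+|k|^2\big),
\end{equation}
valid for $a$ in a compact set and for \emph{all} $h,k$, if $c$ is $C^2$ and of linear growth. We take $h$ to be the true deviation from the {\sc ode} and $k$ its proposed approximation. Then $h-k$ is the error being estimated, and Gronwall's inequality absorbs it. The quadratic term involves only an explicit Gaussian process, so no {\sc lln} is needed. The sampling increments which remain belong to that process and to the smooth curve $x_t$, and the latter give the effective drift directly. Keeping $\eps$ and $\delta$ independent, we obtain one expansion (Theorem \ref{T:expansion}) from which the theorem of \cite{DP23} follows on dividing by $\eps$ (Theorem \ref{T:CLT}).

Several ingredients are borrowed. The limiting equation is due to \cite{DP20,DP23}. So is the computation behind its factor $1/2$, of which Lemma \ref{L:sampling} is a condensed form (compare \cite[Lemmas 4.8 and 4.13]{DP23}); \cite[Remark 2.5]{IK26} interprets this factor as the mean age of a sample. Guessing an expansion and estimating its defect is the classical way to expand the global error of Euler's method \cite[Section II.8]{HNW93}, and error bounds in both step size and noise level appear in \cite{MT97}. The bound $\min\{|h|,|h|^2\}$ for a Taylor remainder, which underlies \eqref{E:idea}, is of the kind used to prove Lindeberg's theorem \cite[Sections 26--27]{Bil95}. Our contribution is to combine these so that the nonlinear equation has to be estimated only once.

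Section \ref{S:Results} states the results and checks that they contain the theorem of \cite{DP23}. Section \ref{S:Proof} gives the whole proof. Section \ref{S:Sharp}, which is not needed for that theorem, improves the rate, and Section \ref{S:Conclusions} concludes.

\subsection*{Notation and Conventions}
We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\|\xi\|_p\triangleq(\BE|\xi|^p)^{1/p}$. For a function or process $F$, we set $F^*_t\triangleq\sup_{0\le s\le t}|F_s|$. The horizon $T\in(0,\infty)$ is fixed but arbitrary and, as in \cite{DP23}, $\eps,\delta\in(0,1)$ throughout. Constants $C$ may change from line to line. They depend on the functions $c,\sigma$ and on $x_0,n,T$, but never on $\eps$, $\delta$ or the limit $\cc$. We use Doob's inequality $\|M^*_t\|_p\le\frac p{p-1}\|M_t\|_p$ for continuous martingales and $p>1$. Together with the It\^o isometry \cite{KS91}, it gives
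\begin{equation}\label{E:Doob}
\BE\Big[\sup_{0\le u\le t}\Big|\int_0^uH_s\,dW_s\Big|^2\Big]\le4\int_0^t\|H_s\|_2^2\,ds
\end{equation}
for progressively measurable $H$. Results of \cite{DP23} are numbered as in its arXiv version. None of them is used in our proofs.

\section{Problem Statement and Results}\label{S:Results}

\subsection{Problem Setup}\label{SS:Setup}
Let $W$ be an $n$-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. The following assumption is in force throughout.

\begin{assumption}\label{A:main}
The drift $c:\BR^n\times\BR^n\to\BR^n$ has a locally Lipschitz Jacobian $Dc$ (for instance, $c\in C^2$) and grows at most linearly: $\sup_z|c(z)|/(1+|z|)<\infty$. The map $\sigma:\BR^n\to\BR^{n\times n}$ is globally Lipschitz.
\end{assumption}

An {\sc sde} with locally Lipschitz coefficients of linear growth and a square integrable initial value has a unique strong solution, whose supremum over a bounded interval is square integrable \cite[Section 2.3]{Mao07}. Apply this on the successive intervals $[j\delta,(j+1)\delta]$ to the pair $(X^{\eps,\delta}_t,X^{\eps,\delta}_{j\delta})$, whose second component is constant in $t$. It follows that \eqref{E:sde} has a unique strong solution, and that $\|(X^{\eps,\delta})^*_T\|_2<\infty$. We need only the finiteness of this norm.

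Likewise, \eqref{E:ode} has a unique global solution. Denote the partial Jacobians of $c$ along it by
\[
\sA_t\triangleq D_1c(x_t,x_t),\qquad\sJ_t\triangleq D_2c(x_t,x_t).
\]
The curve $x$ is $C^1$, so $x_t$, $\dot x_t$, $\sA_t$, $\sJ_t$ and $\sigma(x_t)$ are bounded Lipschitz functions of $t\in[0,T]$.

\subsection{Main Results}\label{SS:Main}
Define a process $U$ and a deterministic function $V$, neither depending on $\eps$ or $\delta$, by the linear equations
\begin{equation}\label{E:UV}
\begin{aligned}
U_t&=\int_0^t(\sA_s+\sJ_s)U_s\,ds+\int_0^t\sigma(x_s)\,dW_s,\\
V_t&=\int_0^t(\sA_s+\sJ_s)V_s\,ds-\frac12\int_0^t\sJ_s\dot x_s\,ds.
\end{aligned}
\end{equation}
They are the first-order responses to noise and to sampling, respectively.

\begin{theorem}[First-Order Expansion]\label{T:expansion}
Under Assumption \ref{A:main}, for each $T>0$ there is a constant $C_{\ref{T:expansion}}$ such that, for all $\eps,\delta\in(0,1)$,
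\begin{equation}\label{E:expansion}
\Big\|\sup_{0\le t\le T}\big|X^{\eps,\delta}_t-x_t-\eps U_t-\delta V_t\big|\Big\|_2\le C_{\ref{T:expansion}}\big(\eps^2+\delta^2+\eps\sqrt\delta\big).
\end{equation}
\end{theorem}

In Regimes 1 and 2, put $Z^{\eps,\delta}\triangleq\eps^{-1}(X^{\eps,\delta}-x)$ and $\kap(\eps)\triangleq|\delta_\eps/\eps-\cc|$. Let $\eps_0\in(0,1)$ be any number such that $\kap(\eps)<1$ for $0<\eps<\eps_0$.

\begin{theorem}[Central Limit Theorem Type Result]\label{T:CLT}
Let Assumption \ref{A:main} hold, and let $\delta=\delta_\eps\in(0,1)$ satisfy \eqref{E:regimes} with $\cc\in[0,\infty)$. Let $Z$ solve
\begin{equation}\label{E:Z}
Z_t=\int_0^t(\sA_s+\sJ_s)Z_s\,ds-\frac\cc2\int_0^t\sJ_s\dot x_s\,ds+\int_0^t\sigma(x_s)\,dW_s.
\end{equation}
For each $T>0$ there is a constant $C_{\ref{T:CLT}}$, independent of $\cc$, such that for $0<\eps<\eps_0$,
\begin{equation}\label{E:CLT}
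\BE\Big[\sup_{0\le t\le T}|Z^{\eps,\delta}_t-Z_t|\Big]\le\big\|(Z^{\eps,\delta}-Z)^*_T\big\|_2\le C_{\ref{T:CLT}}(\cc+1)\big[\eps+\sqrt\delta+\kap(\eps)\big].
\end{equation}
\end{theorem}

The {\sc lln} \cite[Theorem 2.3]{DP23} now becomes a consequence of the expansion. So does the deterministic limit in Regime 3, indicated in \cite[Remark 2.6]{DP23}.

\begin{corollary}\label{C:LLN}
Under Assumption \ref{A:main}, for each $T>0$ there is a constant $C_{\ref{C:LLN}}$ such that, for all $\eps,\delta\in(0,1)$,
\[
\big\|(X^{\eps,\delta}-x)^*_T\big\|_2\le C_{\ref{C:LLN}}(\eps+\delta),\qquad
\big\|\big(\delta^{-1}(X^{\eps,\delta}-x)-V\big)^*_T\big\|_2\le C_{\ref{C:LLN}}(\delta+\eps/\delta).
\]
\end{corollary}

\subsection{Applications to control}\label{SS:Control}
Implementing a feedback $u=\kappa(x)$ for the system $\dot x=f(x)+g(x)u$ by sample-and-hold gives $c(x,y)=f(x)+g(x)\kappa(y)$. In \cite[Assumptions 2.1 and 2.2]{DP23}, the maps $f,g,\kappa,\sigma$ are smooth and globally Lipschitz, $g$ is bounded, and $f,g,\kappa$ have bounded first and second derivatives. Then $Dc$ is locally Lipschitz and $|c(x,y)|\le C(1+|x|+|y|)$, so Assumption \ref{A:main} holds. Writing $g_1,\dots,g_m$ for the columns of $g$, we have
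\[
\sA_t=Df(x_t)+\sum_{i=1}^m\kappa_i(x_t)Dg_i(x_t),\qquad\sJ_t=g(x_t)D\kappa(x_t),\qquad\dot x_t=f(x_t)+g(x_t)\kappa(x_t).
\]
Thus \eqref{E:Z} is the limiting equation of \cite[Theorem 2.4]{DP23}, and \eqref{E:CLT} gives that theorem in full. The $\ell^1$ norm used there changes only the constant, and the constant written there as $Ce^{CT}$ also has $C$ depending on $T$.

\begin{remark}
The pendulum simulated in \cite[Section 6]{DP23} has $f(\theta,\omega)=(\omega,\sin\theta)^\top$, $g(\theta,\omega)=(0,-\cos\theta)^\top$ and $\kappa(\theta,\omega)=2\sin\theta+1.35\,\omega\cos^2\theta-0.22\,\omega\cos\theta$, with constant $\sigma$. Since $\partial\kappa/\partial\theta$ is unbounded, this example falls outside the hypotheses just recalled. It does satisfy Assumption \ref{A:main}.
\end{remark}

\section{Analysis of Fluctuations}\label{S:Proof}

We state three lemmas and deduce the results from them in Section \ref{SS:Theorems}. The lemmas are proved in Section \ref{SS:Lemmas}. From now on we write
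\[
X\triangleq X^{\eps,\delta},\qquad Y\triangleq\eps U+\delta V,\qquad R\triangleq X-x-Y.
\]
By \eqref{E:UV},
\begin{equation}\label{E:Y}
dY_t=\big[(\sA_t+\sJ_t)Y_t-\tfrac\delta2\sJ_t\dot x_t\big]\,dt+\eps\,\sigma(x_t)\,dW_t,\qquad Y_0=0.
\end{equation}

\subsection{Proofs of Theorems \ref{T:expansion} and \ref{T:CLT}}\label{SS:Theorems}
The first lemma handles the nonlinearity, the second produces the effective drift, and the third records bounds for the linear equations. None of them involves $X$.

\begin{lemma}\label{L:Taylor}
For $s\in[0,T]$, $a=(x_s,x_s)$ and all $h,k\in\BR^{2n}$,
\[
|c(a+h)-c(a)-Dc(a)k|\le C_{\ref{L:Taylor}}\big(|h-k|+|k|^2\big).
\]
\end{lemma}

\begin{lemma}\label{L:sampling}
The function $\Gamma_t\triangleq\int_0^t\sJ_s\big(x_s-x_{\pi(s)}-\frac\delta2\dot x_s\big)\,ds$ satisfies $\Gamma^*_T\le C_{\ref{L:sampling}}\,\delta^2$.
\end{lemma}

\begin{lemma}\label{L:linear}
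We have $\|U^*_T\|_4+V^*_T\le C_{\ref{L:linear}}$, and hence $\|Y^*_T\|_4\le C_{\ref{L:linear}}(\eps+\delta)$. Moreover, $\|Y_s-Y_{\pi(s)}\|_2\le C_{\ref{L:linear}}(\eps\sqrt\delta+\delta^2)$ for $s\in[0,T]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:expansion}]
Subtracting \eqref{E:ode} and \eqref{E:Y} from \eqref{E:sde} gives
\begin{equation}\label{E:R}
R_t=\int_0^tr_s\,ds+\eps\int_0^t[\sigma(X_s)-\sigma(x_s)]\,dW_s-\Gamma_t-S_t,
\end{equation}
where $S_t\triangleq\int_0^t\sJ_s(Y_s-Y_{\pi(s)})\,ds$ and
\[
r_s\triangleq c(X_s,X_{\pi(s)})-c(x_s,x_s)-\sA_sY_s-\sJ_s\big(Y_{\pi(s)}+x_{\pi(s)}-x_s\big).
\]
Apply Lemma \ref{L:Taylor} with
\[
h=\big(X_s-x_s,\;X_{\pi(s)}-x_s\big),\qquad k=\big(Y_s,\;Y_{\pi(s)}+x_{\pi(s)}-x_s\big).
\]
Since $h-k=(R_s,R_{\pi(s)})$ and $|k|\le C(Y^*_T+\delta)$, we obtain
\[
|r_s|\le C\big[R^*_s+(Y^*_T+\delta)^2\big].
\]
As $\sigma$ is Lipschitz and $\eps<1$, we also have
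\[
\eps\,|\sigma(X_s)-\sigma(x_s)|\le C\big[R^*_s+\eps Y^*_T\big].
\]
By Lemma \ref{L:linear}, both right-hand sides have $L^2$ norm at most $C[\|R^*_s\|_2+(\eps+\delta)^2]$. In \eqref{E:R}, use the Cauchy--Schwarz inequality for the first term, \eqref{E:Doob} for the second, and Lemma \ref{L:sampling} for the third. For $t\le T$, this yields
\[
\|R^*_t\|_2^2\le C\int_0^t\|R^*_s\|_2^2\,ds+C(\eps+\delta)^4+C\|S^*_T\|_2^2.
\]
The norm $\|R^*_T\|_2$ is finite by Section \ref{SS:Setup} and Lemma \ref{L:linear}, so Gronwall's inequality gives
\begin{equation}\label{E:stability}
\|R^*_T\|_2\le C\big(\eps^2+\delta^2+\|S^*_T\|_2\big).
\end{equation}
Finally, $\|S^*_T\|_2\le C\int_0^T\|Y_s-Y_{\pi(s)}\|_2\,ds\le C(\eps\sqrt\delta+\delta^2)$ by Minkowski's inequality and Lemma \ref{L:linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:CLT}]
By linearity $Z=U+\cc V$, so $Z^{\eps,\delta}-Z=R/\eps+(\delta/\eps-\cc)V$. Theorem \ref{T:expansion} and the boundedness of $V$ give
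\begin{equation}\label{E:divide}
\big\|(Z^{\eps,\delta}-Z)^*_T\big\|_2\le C\big[\eps+\delta^2/\eps+\sqrt\delta+\kap(\eps)\big].
\end{equation}
For $\eps<\eps_0$ we have $\delta^2/\eps\le(\cc+1)\delta\le(\cc+1)\sqrt\delta$, which proves \eqref{E:CLT}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:LLN}]
Write $X-x=Y+R$ and $\delta^{-1}(X-x)-V=\delta^{-1}(\eps U+R)$. Now use Lemma \ref{L:linear} and the bound $\|R^*_T\|_2\le C(\eps+\delta^2)$, which follows from \eqref{E:expansion}.
\end{proof}

\subsection{Proofs of supporting Lemmas}\label{SS:Lemmas}

\begin{proof}[Proof of Lemma \ref{L:Taylor}]
The point $a$ stays in a compact set. Hence $|c(a+h)-c(a)-Dc(a)h|$ is at most $C|h|^2$ for $|h|\le1$, because $Dc$ is locally Lipschitz, and at most $C|h|$ for $|h|\ge1$, by linear growth. It is therefore at most $C\min\{|h|,|h|^2\}$ for every $h$. By the triangle inequality, $|h|\le2|h-k|$ or $|h|\le2|k|$, so
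\[
\min\{|h|,|h|^2\}\le2|h-k|+4|k|^2.
\]
Replacing $Dc(a)h$ by $Dc(a)k$ costs at most another $C|h-k|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:sampling}]
Since $\dot x$ and $\sJ$ are bounded and Lipschitz, we have, uniformly in $s\in[0,T]$,
\[
\sJ_s\big(x_s-x_{\pi(s)}-\tfrac\delta2\dot x_s\big)=\big(s-\pi(s)-\tfrac\delta2\big)\,\sJ_{\pi(s)}\dot x_{\pi(s)}+O(\delta^2).
\]
The first term on the right integrates to zero over each complete sampling interval. On the remaining interval $[\pi(t),t]$, whose length is less than $\delta$, it is bounded by $C\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:linear}]
As $V$ is a fixed $C^1$ function, $V^*_T\le C$ and $|V_s-V_{\pi(s)}|\le C\delta$. The martingale $N_t\triangleq\int_0^t\sigma(x_s)\,dW_s$ is Gaussian, so $\|N^*_T\|_4\le C$ by Doob's inequality. Gronwall's inequality, applied pathwise to \eqref{E:UV}, gives $U^*_T\le CN^*_T$. Lastly, \eqref{E:UV} and the It\^o isometry give
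\[
\|U_s-U_{\pi(s)}\|_2\le C\delta\|U^*_T\|_2+\|N_s-N_{\pi(s)}\|_2\le C\sqrt\delta.\qedhere
\]
\end{proof}

\section{Sharp Rate and Examples}\label{S:Sharp}

The square root of $\delta$ entered only when we bounded $S$ by taking the norm inside the integral. We can remove it by integrating by parts first. This is the familiar device by which Euler's method is shown to have strong order one for additive noise; see \cite{KP92} for that result.

\begin{proposition}\label{P:sharp}
Under Assumption \ref{A:main}, for each $T>0$ there is a constant $C_{\ref{P:sharp}}$ such that $\|R^*_T\|_2\le C_{\ref{P:sharp}}(\eps^2+\delta^2)$ for all $\eps,\delta\in(0,1)$. Consequently, Theorem \ref{T:CLT} holds with $\delta$ in place of $\sqrt\delta$.
\end{proposition}

\begin{proof}
For $s\in[0,T]$, let $K_s\triangleq\int_s^{\min\{\pi(s)+\delta,T\}}\sJ_u\,du$. This matrix is deterministic, and $|K_s|\le C\delta$. Inside each sampling interval,
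\[
d\big[K_s(Y_s-Y_{\pi(s)})\big]=K_s\,dY_s-\sJ_s(Y_s-Y_{\pi(s)})\,ds.
\]
The product in brackets vanishes at the left end of each interval and tends to zero at the right end of each complete one. Summing over the intervals gives
\[
S_t=\int_0^tK_s\,dY_s-K_t(Y_t-Y_{\pi(t)}).
\]
By \eqref{E:Y}, this differs from $\eps\int_0^tK_s\sigma(x_s)\,dW_s$ by at most $C\delta(Y^*_T+\delta)$. Hence $\|S^*_T\|_2\le C\delta(\eps+\delta)$ by \eqref{E:Doob} and Lemma \ref{L:linear}, and \eqref{E:stability} gives the first claim. The term $\sqrt\delta$ then disappears from \eqref{E:divide}, and $\delta^2/\eps\le(\cc+1)\delta$ gives the second.
\end{proof}

Two scalar examples with $x_0=1$, both within the class of \cite{DP23}, show that neither $\eps^2$ nor $\delta^2$ can be replaced by a term of smaller order.

First take $c=0$ and $\sigma(x)=x$. Then $X_t=\exp(\eps W_t-\eps^2t/2)$, $U=W$ and $V=0$. Using $\BE[X_T]=1$, $\BE[X_T^2]=e^{\eps^2T}$ and $\BE[X_TW_T]=\eps T$, we find, for every $\delta$,
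\[
\|R_T\|_2^2=e^{\eps^2T}-1-\eps^2T\ge\eps^4T^2/2.
\]

Next take $c(x,y)=y$ and $\sigma=0$. Then $x_t=e^t$, $U=0$ and $V_t=-te^t/2$, while $X_t=1+t$ on $[0,\delta]$. Hence, for every $\eps$,
\[
R_{\delta/2}=1+\frac\delta2-e^{\delta/2}+\frac{\delta^2}4e^{\delta/2}=\frac{\delta^2}8+O(\delta^3)\qquad\text{as }\delta\searrow0.
\]

\section{Conclusions}\label{S:Conclusions}

Under Assumption \ref{A:main}, and on a fixed time interval, noise and sampling act additively to first order:
\[
X^{\eps,\delta}=x+\eps U+\delta V+O(\eps^2+\delta^2),
\]
with the remainder measured by the $L^2$ norm of its supremum. The three regimes come from rescaling this one expansion, and the effective drift of \cite{DP23} is the forcing term in the equation for $\cc V$. Our constants depend on $T$, and we have treated only periodic sampling and Brownian noise. We have not examined whether \eqref{E:idea} also shortens the arguments of \cite{Dha22,DS24,IK26}.

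\end{document}
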